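\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\Rh}{\widehat{\mathbb{R}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{\Large An exactly solvable Markovian polling system,\\ and the limits of closed forms for two queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\\
In this paper, we ask when the infinite products that describe exhaustive Markovian polling systems can be replaced by closed forms. For any number of queues, any service times with an exponential moment and any load below one, we construct routing probabilities and switch-over times under which the queue lengths at visit completions are independent and geometric, and every FCFS waiting time is exactly exponential. We then prove impossibility results for two queues, with two priority levels in the first and hyperexponential service times. If the switch-over times are deterministic, the waiting-time transforms satisfy no algebraic differential equation. If the switch-over times have rational transforms and some queue has at least two service rates, the same holds unless the products are rational. When these switch-over times are exponential, we determine the rational cases exactly.

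\section{Introduction}

In this paper, we study how far the exact results of Chu, Liu and Wu \cite{CLW} can be improved. Their system has two exhaustively served queues, Markovian routing, and two priority levels in the first queue. They express the Laplace--Stieltjes transforms (LSTs) of the waiting times through infinite products of iterated busy-period transforms, and they obtain elementary distributions only in limiting regimes. Two questions arise: can the products be evaluated, and is the restriction to two queues necessary?

Infinite products are the usual form of an exact polling solution; see Eisenberg \cite{Eis} for two queues and Resing \cite{Res} for cyclic systems of branching type. For random routing, Kleinrock and Levy \cite{KL} studied mean delays, and Boxma and Weststrate \cite{BW} found a pseudo-conservation law. Later, Dorsman, Boxma and van der Mei \cite{DBM} obtained the full distributions for two queues, and \cite{CLW} builds on their products. We know of no earlier explicit waiting-time distribution for exhaustive service when the server chooses at random among three or more queues. Nor do we know of a proof that the two-queue products cannot be simplified.

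Here we give an example and a lower bound. The example (Theorem~\ref{t:ex}) has any number of queues and arbitrary light-tailed service times. Once the routing and the switch-over times are matched to the service times, it has a product-form solution and exponential FCFS waiting times.

For the lower bound, call a function \emph{D-algebraic} if it satisfies a nontrivial polynomial equation in the variable, the function and finitely many derivatives, and \emph{D-transcendental} otherwise. A D-transcendental function has no finite expression in terms of algebraic, elementary, Bessel, hypergeometric or elliptic functions and indefinite integration. Expressions using the gamma function or definite integrals are not excluded. Take the model of \cite{CLW} with exponential service times and different rates for the two priority classes. Theorems~\ref{t:dich}--\ref{t:det} then say the following.
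\begin{enumerate}
\item With phase-type switch-over times, the products are rational or D-transcendental.
\item With exponential switch-over times, they are rational exactly when the queue lengths at visit completions are geometric. This can be arranged for all arrival and service rates with load below one, but only if the server may poll the first queue twice in a row.
\item With deterministic switch-over times, they are always D-transcendental.
\end{enumerate}

The transcendence proofs descend from Ritt's work \cite{Ritt} on the linearization of rational maps. Di Vizio and Fernandes \cite{DF} revisited it and also discussed algebraic maps. The closest results are those of Di Vizio, Fernandes and Mishna \cite{DFM}, who prove dichotomies for first-order iterative equations with a rational map. For an algebraic map, they assume that an auxiliary function is D-transcendental. The polling map is algebraic, and our main task is to prove that assumption for it. A classification in the same spirit for reflected Brownian motion is given in \cite{BM}.

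Section~\ref{s:model} describes the model and Section~\ref{s:pre} recalls the known formulas. Section~\ref{s:ex} contains the example. Section~\ref{s:tr} develops the transcendence tools, which are applied to rational and deterministic switch-over times in Sections~\ref{s:rat} and~\ref{s:det}. Section~\ref{s:num} gives numerical instances, and Section~\ref{s:con} lists what remains open.

\section{Model description}\label{s:model}

One server attends $Q_1,\dots,Q_N$, where $N\ge2$, and empties each queue that it visits. Customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i>0$ and have service times $B_i>0$. We put $\rho_i=\lambda_i\E B_i$ and assume $\rho=\sum_i\rho_i<1$.

After a visit to $Q_k$, the server chooses $Q_i$ with probability $p_{ki}$ and spends a switch-over time $S_{ki}$. The choice $i=k$ is allowed, and the matrix $(p_{ki})$ is irreducible. All these random elements are independent. Throughout, the average switch-over time is finite and positive. We write $\wt X$ for the LST of $X$, and $W_i$ for the stationary waiting time at $Q_i$ when that queue is served FCFS.

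In the priority version, $Q_1$ holds classes $H$ and $L$, with arrival rates $\lambda_H,\lambda_L>0$ and service times $B_H,B_L$. Thus $B_1$ is a mixture of $B_H$ and $B_L$. Class $H$ has non-preemptive priority, each class is served FCFS, and the waiting times are $W_H$ and $W_L$. The model of \cite{CLW} is the case $N=2$. In that case we write $p_i=p_{ii}<1$, and $j=3-i$ always denotes the other queue.

For a queue or class $i$, define
\[
\beta_i(u)=\lambda_i(1-\wt B_i(u)),\qquad \psi_i(u)=u-\beta_i(u),\qquad
\Phi_i=\psi_i^{-1},\qquad g_i=\beta_i\circ\Phi_i .
\]
By the busy-period equation, $1-g_i/\lambda_i$ is the LST of the $M/G/1$ busy period of type $i$.

\section{Preliminary}\label{s:pre}

We write generating functions of queue lengths in the variables $s_k=\lambda_k(1-z_k)$ and put $u=s_1+\dots+s_N$. Let $V_i(\mathbf s)$ and $G_i(\mathbf s)$ be the stationary generating functions at the beginning and at the end of a visit, restricted to the event that the visit is to $Q_i$. Then $G_i$ does not depend on $s_i$, and the balance equations are
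\begin{equation}\label{e:bal}
V_i(\mathbf s)=\sum_kp_{ki}\wt S_{ki}(u)G_k(\mathbf s),\qquad
G_i(\mathbf s)=V_i(\mathbf s)\quad\text{when } s_i=\beta_i(u).
\end{equation}
The last condition is the usual busy-period substitution $s_i=g_i(\sum_{k\ne i}s_k)$.

The intervisit time $I_i$ has LST $V_i(s\mathbf e_i)/V_i(\mathbf 0)$. Regarding it as a vacation gives, for any $N$,
\begin{equation}\label{e:W}
\wt W_i=\frac{1-\rho_i}{\E I_i}\,\frac{1-\wt I_i}{\psi_i},\qquad
\wt W_H=\frac{\psi_1\wt W_1+\beta_L}{\psi_H},\qquad
\wt W_L=\wt W_1\circ\Phi_H .
\end{equation}
These are the vacation formulas of \cite{FC,KY}. For $N=2$ they are Theorem~2 of \cite{CLW}.

Now let $N=2$. At a visit completion at $Q_i$, let $F_i$ be the LST of the time since the server last left $Q_j$. The length of $Q_j$ at that moment has generating function $F_i(\lambda_j(1-z))$. Equations \eqref{e:bal} become
\begin{equation}\label{e:F}
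F_i(\psi_i(u))=R_i(u)F_j(\beta_i(u)),\qquad
R_i=\frac{(1-p_i)\wt S_{ji}}{1-p_i\wt S_{ii}},
\end{equation}
and
\begin{equation}\label{e:I}
\wt I_i=p_i\wt S_{ii}+(1-p_i)\wt S_{ji}F_j .
\end{equation}
We put $r_i=-R_i'(0)$, so that $r_1+r_2>0$. With $g=g_2\circ g_1$ and $A=(R_1\circ\Phi_1)(R_2\circ\Phi_2\circ g_1)$,
\begin{equation}\label{e:prod}
F_1=A\cdot(F_1\circ g)=\prod_{n\ge0}A\circ g^{\circ n},\qquad
\xi:=g'(0)=\frac{\rho_1\rho_2}{(1-\rho_1)(1-\rho_2)}\in(0,1).
\end{equation}
This product and its counterpart for $F_2$ are the products of \cite{CLW,DBM}. The iteration also shows that \eqref{e:F} has only one solution that is continuous at $0$ with $F_1(0)=F_2(0)=1$.

\section{An exactly solvable system}\label{s:ex}

Suppose that each $B_i$ has a finite exponential moment. For small $\eta>0$ we have $\sum_i\lambda_i(\E e^{\eta B_i}-1)=\rho\eta+O(\eta^2)\le\eta$. Hence there are positive numbers $\eta_i$ with
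\begin{equation}\label{e:eta}
\eta=\eta_1+\dots+\eta_N,\qquad \eta_i\ge\lambda_i(\E e^{\eta B_i}-1).
\end{equation}

\begin{thm}\label{t:ex}
Let $N\ge2$ and assume \eqref{e:eta}. For all $k$ and $i$, let $p_{ki}=\eta_i/\eta$ and let $S_{ki}$ have density
\begin{equation}\label{e:dens}
\frac{\eta}{\eta_i}\,e^{-\eta x}\Big(\eta_i+\lambda_i-\lambda_i\E\big[e^{\eta B_i};B_i\le x\big]\Big),\qquad x>0 .
\end{equation}
Then, at a visit completion at $Q_i$, the lengths of the queues $Q_k$, $k\ne i$, are independent and geometric with means $\lambda_k/\eta_k$. Moreover,
\[
\Pr(W_i>t)=e^{-\eta_it},\qquad t\ge0,\quad i=1,\dots,N.
\]
With two priority levels in $Q_1$,
\[
\wt W_H(s)=\frac{\eta_1}{\eta_1+s}+\frac{s}{\eta_1+s}\,\frac{\beta_L(s)}{\psi_H(s)},\qquad
\wt W_L(s)=\frac{\eta_1}{\eta_1+\Phi_H(s)} .
\]
\end{thm}

\begin{proof}
The function \eqref{e:dens} is nonnegative by \eqref{e:eta}. Its Laplace transform is
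\[
\wt S_{ki}(u)=\frac{\eta}{\eta_i}\,\frac{\eta_i+\beta_i(u)}{\eta+u},
\]
which equals $1$ at $u=0$. So it is a probability density.

Put $\Pi(\mathbf s)=\prod_l\eta_l/(\eta_l+s_l)$. The proposed law has $G_k=\Pi\cdot(\eta_k+s_k)/\eta$, so $\sum_kG_k=\Pi\cdot(\eta+u)/\eta$. The first equation in \eqref{e:bal} gives
\[
V_i(\mathbf s)=\frac{\eta_i+\beta_i(u)}{\eta}\,\Pi(\mathbf s).
\]
This equals $G_i$ when $s_i=\beta_i(u)$, so the law is stationary. It is the only stationary law, because a visit completion at $Q_1$ with all queues empty can be reached from every state.

It follows that
\[
\wt I_i(s)=\frac{\eta_i+\beta_i(s)}{\eta_i+s}=1-\frac{\psi_i(s)}{\eta_i+s},\qquad \E I_i=\frac{1-\rho_i}{\eta_i}.
\]
Now \eqref{e:W} gives $\wt W_i(s)=\eta_i/(\eta_i+s)$. The priority formulas follow from \eqref{e:W} and $\psi_1=\psi_H-\beta_L$.
\end{proof}

\section{Differential transcendence}\label{s:tr}

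In Sections~\ref{s:tr}--\ref{s:det} we take $N=2$. We assume that $\wt B_H,\wt B_L,\wt B_2$ are rational, and that the switch-over times are deterministic or have rational LSTs. All the one-variable functions of Section~\ref{s:pre} are then holomorphic at $0$.

D-algebraic germs form a field that is closed under differentiation, composition and functional inversion. Hence, by \eqref{e:W}--\eqref{e:I}, the five functions $F_1,F_2,\wt W_H,\wt W_L,\wt W_2$ are either all D-algebraic or all D-transcendental. We call the \emph{system} D-algebraic or D-transcendental accordingly.

Let $d_i\ge1$ be the degree of the rational function $\beta_i$. Since $\beta_i(\infty)=\lambda_i$, the degree of $\psi_i$ is $d_i+1$. The proofs rest on this difference of degrees and on the identity $\psi_i(u)+\beta_i(u)=u$.

\subsection{Two lemmas}

A \emph{chain} is a sequence $s_0,\dots,s_n$, $n\ge1$, of nonconstant meromorphic functions or germs such that, for each $k$ and some $i=i(k)\in\{1,2\}$,
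\[
s_{k-1}=\psi_i(u_k),\qquad s_k=\beta_i(u_k),\qquad\text{where } u_k=s_{k-1}+s_k .
\]
For example, $s,g_1(s),g(s)$ is a chain. Chains have two properties.
\begin{itemize}
\item[(C1)] The terms generate a field of transcendence degree one. On any compact Riemann surface carrying all of them, $\deg s_{k-1}/\deg s_k=(d_i+1)/d_i$. Hence $\deg s_0>\deg s_n$, and in particular $s_0\ne s_n$.
\item[(C2)] At a pole of $s_k$ the function $u_k$ is finite, so $s_{k-1}=-s_k+O(1)$. Hence $s_0/s_n\to(-1)^n$ at every pole of $s_n$.
\end{itemize}

We write $e_\alpha(y)$ for the local degree of a map $\alpha$ at $y$. The first lemma uses the flat metric familiar from the theory of Latt\`es maps \cite{Mil}.

\begin{lem}\label{l:nu}
Let $\alpha_0,\alpha_1:D\to C$ be nonconstant holomorphic maps of compact connected Riemann surfaces. Let $s$ be meromorphic on $C$, and suppose that $s\circ\alpha_0$ and $s\circ\alpha_1$ are the first and last terms of a chain on $D$. Then there is no function $\nu:C\to[0,\infty)$, equal to $1$ outside a finite set, such that
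\begin{equation}\label{e:nu}
e_{\alpha_0}(y)\,\nu(\alpha_0(y))=e_{\alpha_1}(y)\,\nu(\alpha_1(y))\qquad\text{for all }y\in D .
\end{equation}
\end{lem}

\begin{proof}
Suppose that $\nu$ exists. The Riemann--Hurwitz formula gives, for $\alpha=\alpha_0,\alpha_1$,
\[
\chi(D)+\sum_{y\in D}\big(e_\alpha(y)\nu(\alpha(y))-1\big)=\deg\alpha\cdot\Big[\chi(C)+\sum_{x\in C}(\nu(x)-1)\Big].
\]
The left side is the same for both maps, while the degrees differ by (C1). So the bracket is zero.

Take a nonzero meromorphic differential $\omega$ on $C$. The real numbers $\nu(x)-1-\ord_x\omega$ sum to zero, so they are the coefficients of the logarithmic singularities of a harmonic function $U$. The metric $m=e^U|\omega|$ has the form $|z|^{\nu(x)-1}|e^{h(z)}dz|$ near each $x$, with $h$ holomorphic. Integrating $z^{\nu(x)-1}e^{h(z)}$ termwise produces a local coordinate in which $h$ is constant. By \eqref{e:nu}, the function $\log(\alpha_0^*m/\alpha_1^*m)$ is harmonic on all of $D$. Hence $\alpha_0^*m$ is a constant multiple of $\alpha_1^*m$.

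By (C2), if $\alpha_1(y)$ is a pole of $s$, then so is $\alpha_0(y)$. The map $\alpha_1$ is onto and $s$ has finitely many poles. So there are points $y_1,\dots,y_l$ with $\alpha_0(y_k)=\alpha_1(y_{k+1})$, indices taken modulo $l$, such that $x=\alpha_1(y_1)$ is a pole of $s$. Let $e$ be its order, put $\nu_0=\nu(x)$, and choose a coordinate $z$ at $x$ in which $m$ is a constant multiple of $|z|^{\nu_0-1}|dz|$.

Start with a small disc at $x$, parametrized by $w$. Lift it through $\alpha_1$ at $y_1$, map it by $\alpha_0$, lift it at $y_2$, and so on. Each lift is possible after replacing $w$ by a power of $w$. Going round the cycle $2e$ times gives nonconstant germs $z_0(w),\dots,z_{2e}(w)$ vanishing at $0$. For $a<b$, the germs $s(z_b)$ and $s(z_a)$ are the first and last terms of a chain, and $z_b^*m$ is a constant multiple of $z_a^*m$.

By (C2), each $z_b/z_0$ tends to a $2e$-th root of unity as $w\to0$. Therefore $z_b/z_a\to1$ for some $a<b$. By (C1), $z_b\ne z_a$, so $z_b/z_a=1+cw^k+\cdots$ with $c\ne0$ and $k\ge1$. Then
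\[
\Big(\frac{z_b}{z_a}\Big)^{\nu_0-1}\frac{z_b'}{z_a'}=1+c\Big(\nu_0+\frac{k}{\ord_0z_a}\Big)w^k+\cdots
\]
is a nonconstant holomorphic function of constant modulus, which is impossible.
\end{proof}

Let $\M$ be the field of meromorphic germs at $0$. We write $\{h,s\}=h'''/h'-\frac32(h''/h')^2$ for the Schwarzian derivative of $h$ with respect to $s$.

\begin{lem}\label{l:inv}
Let $h$ be a nonconstant holomorphic germ with $h(0)=0$. Let $s\in\M$, and suppose that $s$ and $s\circ h$ are the two ends of a chain, in either order. Let $\phi\in\M$ be algebraic over $\C(s)$.
\begin{enumerate}
\item[(i)] If $h^*(\phi\,ds)=\phi\,ds$, then $\phi=0$.
\item[(ii)] If $s$ is the identity germ, then $\phi$ satisfies neither of the equations
\[
\phi=(h')^2\,\phi\circ h+\{h,s\},\qquad \phi=h'\,\phi\circ h+h''/h' .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $C$ be the compact surface with function field $\C(s,\phi)$. Let $D$ be the surface of the field generated by the chain, $\phi$ and $\phi\circ h$. Inclusion and composition with $h$ define two maps $D\to C$ as in Lemma~\ref{l:nu}. In each case we construct a function $\nu$ that contradicts that lemma.

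(i) If $\phi\ne0$, take $\nu(x)=|1+\ord_x(\phi\,ds)|$. Pullback multiplies this number by the local degree, so \eqref{e:nu} holds.

(ii) If $\phi$ solves the second equation, then $\phi'-\phi^2/2$ solves the first. So assume the first. For a local coordinate $z$ at $x\in C$, put $\phi_z=\phi\,(ds/dz)^2+\{s,z\}$. Under a substitution $z=z(w)$, this becomes $\phi_w=\phi_z\,(dz/dw)^2+\{z,w\}$. The equation says that the two pullbacks to $D$ agree.

If $\phi_z$ has a pole of order $l>2$, put $\nu(x)=l-2$. Otherwise write $\phi_z=(1-\theta^2)/(2z^2)+O(1/z)$ and put $\nu(x)=|\theta|$. A substitution of local degree $e$ has $\{z,w\}=(1-e^2)/(2w^2)+O(1/w)$. It therefore preserves the two cases and multiplies $\nu$ by $e$. Thus \eqref{e:nu} holds again.
\end{proof}

\subsection{The Koenigs function of the polling map}

Since $0<\xi<1$, Koenigs' theorem gives a holomorphic germ $\kappa(s)=s+O(s^2)$ with $\kappa\circ g=\xi\kappa$. Let $K\subset\M$ be the field of germs algebraic over $\C(s)$. The map $\sigma\phi=\phi\circ g$ is an automorphism of both $\M$ and $K$. Expansion in powers of $\kappa$ shows that it fixes only the constants.

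The next proof reduces the problem to the three equations of Lemma~\ref{l:inv}, as Ritt \cite{Ritt} did for rational maps.

\begin{pro}\label{p:kappa}
If the service times have rational LSTs, then $\kappa$ is D-transcendental.
\end{pro}

\begin{proof}
Suppose not. Then $y=\kappa'/\kappa$ is D-algebraic, and $y=g'\sigma y$. Give the indeterminate $Y_k$ weight $k$. Order monomials by weight, then by degree, then lexicographically. Among the nonzero $P\in K[Y_0,Y_1,\dots]$ that vanish at $Y_k=y^{(k)}/k!$, choose a monic one with least leading monomial. Let that monomial have weight $m$ and degree $d$. If $m=0$, then $y\in K$, contrary to Lemma~\ref{l:inv}(i). So $m\ge1$.

The series $(g(s+x)-g(s))/g'(s)\in K[[x]]$ is the time-one map of a formal vector field $\sum_{n\ge1}c_nx^{n+1}\partial_x$, where
\[
c_n\in K,\qquad c_1=g''/(2g'),\qquad c_2=\{g,s\}/6 .
\]
The Lie derivative along $x^{n+1}\partial_x$ acts on the coefficients of $\sum_kY_kx^k\,dx$ by $\Lc_nY_k=(k+1)Y_{k-n}$, where $Y_k=0$ for $k<0$. Extend $\Lc_n$ to a $K$-linear derivation of the polynomial ring. It preserves degree and lowers weight by $n$, and $[\Lc_a,\Lc_b]=(a-b)\Lc_{a+b}$.

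Put $\Lc=\sum_nc_n\Lc_n$. Expanding $y(s+x)=g'(s+x)\,y(g(s+x))$ in powers of $x$ shows that
\[
\widehat P=(e^{\Lc}P)\big(g'Y_0,(g')^2Y_1,(g')^3Y_2,\dots\big)
\]
vanishes at $Y_k=\sigma(y^{(k)})/k!$. So does the polynomial $P^\sigma$ obtained by applying $\sigma$ to the coefficients of $P$. The leading terms of $\widehat P$ and $(g')^{m+d}P^\sigma$ coincide. Applying $\sigma^{-1}$ to their difference and using minimality, we get $\widehat P=(g')^{m+d}P^\sigma$.

Let $P_w$ be the part of $P$ of degree $d$ and weight $w$. The three highest weights give
\begin{align*}
P_m&=P_m^\sigma,\\
P_{m-1}+c_1\Lc_1P_m&=g'P_{m-1}^\sigma,\\
P_{m-2}+c_1\Lc_1P_{m-1}+\big(\tfrac12c_1^2\Lc_1^2+c_2\Lc_2\big)P_m&=(g')^2P_{m-2}^\sigma .
\end{align*}
By the first line, $P_m$ has constant coefficients. If $\Lc_1P_m\ne0$, a constant multiple of some coefficient of $P_{m-1}$ solves the second equation in Lemma~\ref{l:inv}(ii) with $h=g$. Hence $\Lc_1P_m=0$, and then $P_{m-1}=0$ by Lemma~\ref{l:inv}(i). In the same way, the third line and the first equation in Lemma~\ref{l:inv}(ii) force $\Lc_2P_m=0$.

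The commutation relations now give $\Lc_nP_m=0$ for every $n\ge1$. But if $Y_n$ is the highest variable in $P_m$, then $n\ge1$ and $\Lc_nP_m=(n+1)Y_0\,\partial P_m/\partial Y_n\ne0$. This is a contradiction.
\end{proof}

Put $f_i=F_i'/F_i$. By \eqref{e:prod},
\begin{equation}\label{e:f}
f_1=A'/A+g'\sigma f_1 .
\end{equation}
The following consequence is of the same kind as Theorems E and F of \cite{DFM}. We prove it for a general coefficient field, which Section~\ref{s:det} requires.

\begin{pro}\label{p:desc}
Let $K\subset K_1\subset\M$ be a field of D-algebraic germs that contains $A'/A$ and is closed under $d/ds$ and $\sigma$. If the system is D-algebraic, then $f_1\in K_1$.
\end{pro}

\begin{proof}
Put $v=\kappa/\kappa'$. Then $\sigma v=g'v$, so the derivation $\partial=v\,d/ds$ commutes with $\sigma$. Both preserve the field $K_2=K_1(\kappa,v,v',\dots)$. Put $z_k=\partial^k(vf_1)$. By \eqref{e:f}, $\sigma z_k=z_k+b_k$ with $b_k\in K_2$. Since $f_1$ is D-algebraic, the $z_k$ are algebraically dependent over $K_2$.

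We now use the classical H\"older--Ostrowski argument. Choose a monic relation $P(z_0,z_1,\dots)=0$ over $K_2$, in a fixed finite set of variables, with least leading monomial in the degree-lexicographic order. Minimality gives $P^\sigma(Z+b)=P(Z)$. In particular, the top-degree part of $P$ has constant coefficients. A suitable partial derivative of order $\deg P-1$ is an affine polynomial $\ell$ with nonzero constant linear part, and $\ell^\sigma(Z+b)=\ell(Z)$. Thus $\ell(z)$ is fixed by $\sigma$, and so is constant. Hence
\begin{equation}\label{e:lin}
a_0z_0+\dots+a_nz_n\in K_2\qquad\text{for some } a_k\in\C \text{ with } a_n\ne0 .
\end{equation}

The field $K_3=K_1(f_1,f_1',\dots)$ consists of D-algebraic germs. By Proposition~\ref{p:kappa}, the germs $\kappa,v,v',\dots$ are algebraically independent over $K_3$. The sum in \eqref{e:lin} is a polynomial in these germs over $K_3$, and it is also a rational function of them over $K_1$. Its coefficients therefore lie in $K_1$. The coefficient of $v^nv^{(n)}$ is $a_nf_1$.
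\end{proof}

\section{Switch-over times with rational transforms}\label{s:rat}

In this section $B_H,B_L,B_2$ are \emph{hyperexponential}, that is, finite mixtures of exponential laws; a single exponential is allowed. Then $d_i$ is the number of distinct service rates at $Q_i$, and
\begin{equation}\label{e:pick}
\beta_i(u)=\lambda_i-\sum_{k=1}^{d_i}\frac{a_{ik}}{u+\mu_{ik}},\qquad a_{ik}>0,\quad 0<\mu_{i1}<\dots<\mu_{id_i}.
\end{equation}
So $\beta_i$ preserves the upper half-plane $\Hp$ and the lower half-plane. Every point of $\Rh=\mathbb R\cup\{\infty\}$ has $d_i$ distinct preimages, all in $\Rh$. With $\omega_i=f_i\,ds$, equation \eqref{e:F} gives
\begin{equation}\label{e:om}
\psi_i^*\omega_i=d\log R_i+\beta_i^*\omega_j .
\end{equation}

\begin{pro}\label{p:rat}
Let the service times be hyperexponential, and let $R_1'/R_1$ and $R_2'/R_2$ be rational. If the system is D-algebraic, then $f_1$ and $f_2$ are rational.
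\end{pro}

\begin{proof}
Proposition~\ref{p:desc} with $K_1=K$ shows that $f_1$ is algebraic, and by \eqref{e:om} so is $f_2$. Let $C_i$ be the compact surface of $\C(s,f_i)$, regarded as a branched cover of the $s$-sphere.

\emph{Step 1: continuation to the half-planes.} For $s\in\Hp$, no root of $\psi_i(u)=s$ lies in $\Rh$, so the number of roots in $\Hp$ is constant. For large imaginary $s$, the roots are $s+O(1)$ and $-\mu_{ik}+a_{ik}/s+O(s^{-2})$. Exactly one of them lies in $\Hp$. Hence $\Phi_i$, $g_i$ and $g$ continue to holomorphic self-maps of $\Hp$. The iterates of $g$ tend to $0$ near $0$, and thus locally uniformly on $\Hp$ by Montel's theorem. Iterating \eqref{e:f} continues $f_1$ meromorphically to $\Hp$. The same holds for $f_2$ and for the lower half-plane.

\emph{Step 2: $C_1$ and $C_2$ are unramified over $\Rh$.} By \eqref{e:om}, we have $\C(u,f_j\circ\beta_i)=\C(u,f_i\circ\psi_i)$. The surface of this field maps onto both $C_j$ and $C_i$. Suppose that a point of $C_j$ over $x\in\Rh$ is ramified, and choose a preimage of it on this surface. There $u\in\Rh$, so $\beta_i$ is locally invertible. Thus $T=\psi_i\circ\beta_i^{-1}$ is a holomorphic germ of the sphere at $x$, with $T(x)\in\Rh$. For the corresponding branches, $T^*\omega_i-\omega_j$ is single-valued. So the image point on $C_i$ is ramified too.

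There are finitely many ramification points, so repeating this step leads to a cycle. Take a point on the cycle, with ramification index $e\ge2$, and let $\omega$ be the differential $\omega_1$ or $\omega_2$ on its surface. Choose a coordinate $w$ there such that $z=w^e$ is a coordinate on the sphere. Let $\mathcal T(z)$ be the composite of the germs $T$ round the cycle, and let $k$ be its local degree. For a suitable choice of root, the holomorphic germ $h(w)=\mathcal T(w^e)^{1/e}$ makes $h^*\omega-\omega$ a single-valued differential in $z$.

Let $\tau$ be the rotation of $w$ through $2\pi/e$, and put $\delta_a=(\tau^a)^*\omega-\omega$. Then $\delta_1\ne0$, because different sheets carry different branches. Since $h\circ\tau=\tau^k\circ h$, we have $h^*\delta_{ka}=\delta_a$. Hence $\delta_{k^n}\neq0$ for all $n$. Choose $n\ge0$ and $l\ge1$ with $k^{n+l}\equiv k^n\pmod e$. Then $\delta_{k^n}$ is invariant under $h^{\circ l}$, and $\delta_{k^n}/ds$ is algebraic over $\C(s)$. Also, $s\circ h^{\circ l}$ and $s$ are the ends of a chain. This contradicts Lemma~\ref{l:inv}(i).

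\emph{Step 3: gluing.} Step 1 gives a section of $C_i$ over each half-plane. By Step 2, both sections extend to the circle $\Rh$. They agree at $0$, and hence on the whole circle. So $f_i$ is meromorphic on the sphere.
\end{proof}

We can now prove the dichotomy.

\begin{thm}\label{t:dich}
Let $N=2$. Let the service times be hyperexponential with $\max(d_1,d_2)\ge2$, and let the switch-over times have rational LSTs. Then exactly one of the following holds:
\begin{enumerate}
\item[(a)] $F_1,F_2,\wt W_H,\wt W_2$ are rational and $\wt W_L$ is algebraic;
\item[(b)] all five functions are D-transcendental.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that the system is D-algebraic. By Proposition~\ref{p:rat}, the $\omega_i$ are rational. We show that their poles are simple with integer residues. Then the $F_i$ are rational, and (a) follows from \eqref{e:W} and \eqref{e:I}.

Put $n_i=\sum_x\max(0,-1-\ord_x\omega_i)$, summing over the sphere. Pullback multiplies this sum by the degree of the map, and adding a differential with simple poles leaves it unchanged. So \eqref{e:om} gives $(d_i+1)n_i=d_in_j$ for $i=1,2$. Hence $n_1=n_2=0$, and all poles are simple.

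Let $E_i$ be the set of points where the residue of $\omega_i$ is not an integer. Since the $R_i$ are rational, Step 1 above continues $F_i$ itself meromorphically to both half-planes. It is also holomorphic near $[0,\infty)$ and, by \eqref{e:F}, meromorphic at $\infty$. Thus $E_i\subset(-\infty,0)$. The residue theorem gives $|E_i|\ne1$. Taking residues in \eqref{e:om} at a real point $u$ shows that
\begin{equation}\label{e:E}
\beta_i(u)\in E_j\ \Longrightarrow\ \psi_i(u)\in E_i,\qquad\text{with the converse if }\psi_i'(u)\ne0 .
\end{equation}
So if one of the two sets is nonempty, both have at least two points.

Assume this. Choose $i$ with $d_i\ge2$, and put
\[
x=\max E_i,\qquad x'=\min E_j,\qquad J_1=(-\mu_{i1},\infty),\qquad J_2=(-\mu_{i2},-\mu_{i1}).
\]
On each of these intervals, $\beta_i$ increases from $-\infty$ and takes every negative value, while $\psi_i$ tends to $+\infty$ at the left end. On $J_1$, the function $\psi_i$ is strictly convex and tends to $+\infty$ at both ends. By \eqref{e:E}, it is at most $x$ at two distinct points of $J_1$. So $\psi_i=x$ has two distinct roots in $J_1$. It also has a root in each of the $d_i-1$ intervals between consecutive poles. This accounts for all $d_i+1$ roots, which are therefore simple.

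For $k=1,2$, let $u_k$ be the leftmost root in $J_k$. Then $\beta_i(u_k)\in E_j$ by \eqref{e:E}. To the left of $u_k$ in $J_k$ we have $\psi_i>x$, and hence $\beta_i\notin E_j$. It follows that $\beta_i(u_k)=x'$. But then $u_k=\psi_i(u_k)+\beta_i(u_k)=x+x'$ for both $k$, although $J_1$ and $J_2$ are disjoint. So $E_1=E_2=\emptyset$.
\end{proof}

For exponential switch-over times the dichotomy becomes an explicit test. Put
\begin{equation}\label{e:x}
x_i=r_i+\rho_i\,\frac{r_1+r_2}{1-\rho}.
\end{equation}
Differentiating \eqref{e:F} at $0$ shows that $x_i=-F_i'(0)$.

\begin{thm}\label{t:exp}
Let $N=2$. Let the service times be hyperexponential with $\max(d_1,d_2)\ge2$, and let all switch-over times be exponential with positive means.
\begin{enumerate}
\item[(i)] The system is D-algebraic if and only if, identically in $u$,
\begin{equation}\label{e:test}
R_i(u)=\frac{1+x_j\beta_i(u)}{1+x_i\psi_i(u)},\qquad i=1,2 .
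\end{equation}
Equivalently, $F_i(s)=1/(1+x_is)$ for $i=1,2$; that is, the queue lengths at visit completions are geometric.
\item[(ii)] The system is D-transcendental if some queue has $d_i\ge3$, or has $d_i=2$ and $p_i=0$.
\item[(iii)] If $d_1,d_2\le2$, then for any arrival rates and service laws with $\rho<1$ there are routing probabilities and mean switch-over times that satisfy \eqref{e:test}.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Condition \eqref{e:test} says that the functions $1/(1+x_is)$ solve \eqref{e:F}. By uniqueness, it holds exactly when they equal the $F_i$.

Conversely, let the system be D-algebraic, so that the $F_i$ are rational. Each $R_i$ has a simple zero at $\infty$ and at most one finite zero, counted with multiplicity. By \eqref{e:F}, $F_i$ has a simple zero at $\infty$. Let $Z_i$ be its number of finite zeros. Counting zeros in \eqref{e:F} away from the poles of $\psi_i$ gives
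\begin{equation}\label{e:Z}
(d_i+1)Z_i\le1+d_iZ_j,\qquad i=1,2 .
\end{equation}
Hence $Z_1,Z_2\le1$.

Choose $i$ with $d_i\ge2$, and suppose $Z_i=1$. Then $Z_j=1$, and the zeros $x$ of $F_i$ and $x'$ of $F_j$ are real. On the set $\{\psi_i=x\}$, the left side of \eqref{e:F} vanishes to total order $d_i+1\ge3$. On this set, $F_j\circ\beta_i$ can vanish only at $u=x+x'$, and only to first order. The factor $R_i$ contributes at most one more zero, which is a contradiction. So $Z_i=0$, and then $Z_j=0$ by \eqref{e:Z}. Thus $1/F_1$ and $1/F_2$ are polynomials of degree one, as claimed.

(ii) The numerator in \eqref{e:test} has $d_i$ distinct finite zeros. The denominator can share only the zero $u=-1/x_1-1/x_2$. So \eqref{e:test} requires $R_i$ to have at least $d_i-1$ finite zeros. But $R_i$ has at most one, and none if $p_i=0$.

(iii) Since $\rho<1$, the equation $\beta_1(-\gamma)+\beta_2(-\gamma)=-\gamma$ has a root with $0<\gamma<\min_i\mu_{i1}$. Define $x_1,x_2>0$ by $x_j=-1/\beta_i(-\gamma)$. Then $-\gamma$ is a zero of both the numerator and the denominator in \eqref{e:test}. By convexity, the denominator has a second zero $-a\in(-\mu_{i1},0)$, counting multiplicity.

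If $d_i=1$, the quotient is $1/(1+u/a)$. Take $p_i=0$ and $\E S_{ji}=1/a$. If $d_i=2$, the denominator and the numerator have further zeros $-b$ and $-c$ in $(-\mu_{i2},-\mu_{i1})$, and the quotient is
\[
\frac{1+u/c}{(1+u/a)(1+u/b)},\qquad a<c .
\]
Take $p_i=1-a/c$, $\E S_{ii}=1/c$ and $\E S_{ji}=1/b$. In both cases $R_i$ equals the quotient. Differentiating at $0$ shows that these $x_i$ agree with \eqref{e:x}.
\end{proof}

\begin{rmk}
Let $B_H$ and $B_L$ be exponential with different rates and let $B_2$ be exponential, so that $(d_1,d_2)=(2,1)$. With exponential switch-over times, this model is on the boundary of solvability. Markovian routing allows a closed form at every load. Cyclic routing never does, and a third service rate in $Q_1$ excludes one for all $p_1,p_2$.
\end{rmk}

\section{Deterministic switch-over times}\label{s:det}

If the switch-over times are constants, then
\[
R_i(u)=\frac{(1-p_i)e^{-uS_{ji}}}{1-p_ie^{-uS_{ii}}}.
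\]
In \cite[Section 6.1]{CLW} this is replaced by $e^{-r_iu}$. The two agree only when $p_iS_{ii}=0$, and we keep the exact expression.

\begin{thm}\label{t:det}
Let $N=2$, and let the switch-over times be deterministic with $r_1+r_2>0$. Then $\wt W_H$, $\wt W_L$ and $\wt W_2$ are D-transcendental in each of the following cases:
\begin{enumerate}
\item[(a)] the service times have rational LSTs and $p_iS_{ii}>0$ for some $i$;
\item[(b)] the service times are hyperexponential.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that the system is D-algebraic.

(a) Let $\Gamma$ be the additive group of germs in $K$ that vanish at $0$ and have real Taylor coefficients. Order it by the sign of the first nonzero coefficient. Then $\sigma$ is an order-preserving automorphism of $\Gamma$. Proposition~\ref{p:desc} applies to $K_1=K(e^{-m}:m\in\Gamma)$, so $f_1\in K_1$.

The germs $e^{-m}$ are linearly independent over $K$. Otherwise, differentiating a shortest relation would make $e^m$ algebraic for some nonzero $m\in\Gamma$. This is impossible, because $dm$ has a multiple pole, while the logarithmic differential of an algebraic function has only simple poles.

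So $K_1$ is the fraction field of the group ring of $\Gamma$ over $K$. It embeds in the field of formal Hahn series $\sum_ma_me^{-m}$ with $a_m\in K$ and well-ordered support, on which $\sigma$ acts termwise. The support of an element of $K_1$ lies in a finitely generated subgroup of $\Gamma$.

The germs $u_1=\Phi_1$ and $u_2=\Phi_2\circ g_1$ are positive elements of $\Gamma$, and
\[
\frac{A'}{A}=-\sum_{i=1}^2u_i'\Big(S_{ji}+S_{ii}\sum_{n\ge1}p_i^ne^{-nS_{ii}u_i}\Big).
\]
Thus, for $m\ne0$, the coefficient of $e^{-m}$ in $A'/A$ is $-c(m)m'$, where $c(m)\ge0$ is a constant. Choose $i$ with $p_iS_{ii}>0$. Put $m_0=S_{ii}u_i$ and $m_k=\sigma^km_0$ for $k\in\mathbb Z$. Then $c(m_0)>0$. Write the coefficient of $e^{-m_k}$ in $f_1$ as $m_k'\,\sigma^k\phi_k$, with $\phi_k\in K$. Equation \eqref{e:f} gives
\begin{equation}\label{e:tel}
\phi_k=\phi_{k-1}-c(m_k).
\end{equation}

Expand $m_0=\sum_nb_n\kappa^n$. Infinitely many $b_n$ are nonzero, since $\kappa\notin K$. We have $m_k=\sum_nb_n\xi^{kn}\kappa^n$, and a nonzero Laurent polynomial vanishes at only finitely many of the points $\xi^n$. So the $m_k$ are linearly independent over $\C$. Only finitely many of them can then lie in the support of $f_1$, which means that $\phi_k=0$ for large $|k|$. Summing \eqref{e:tel} gives $\sum_kc(m_k)=0$, a contradiction.

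(b) By (a), we may assume $p_iS_{ii}=0$ for both $i$, so that $R_i(u)=e^{-r_iu}$. By Proposition~\ref{p:rat}, the $f_i$ are rational, and
\[
\psi_i'(u)f_i(\psi_i(u))=-r_i+\beta_i'(u)f_j(\beta_i(u)).
\]
Since $f_j(\lambda_i)$ is finite, letting $u\to+\infty$ gives $f_i(\infty)=-r_i$. Now divide by $\psi_i'$ and let $u$ tend to a pole of $\beta_i$. This gives $f_i(\infty)=-f_j(\infty)$. Hence $r_1+r_2=0$, a contradiction.
\end{proof}

\section{Numerical examples}\label{s:num}

\begin{example}
Let $N$ be arbitrary, and let all service times be exponential with rate $\mu$. Put $\hat\rho_i=\rho_i/\rho$. Then $\eta_i=\mu(1-\rho)\hat\rho_i$ satisfies \eqref{e:eta} with equality, and \eqref{e:dens} equals $\mu e^{-\mu x}$. So suppose that the server chooses queues in proportion to their loads, and that switch-over times are distributed as service times. Then
\[
\Pr\big((1-\rho)W_i>t\big)=e^{-\mu\hat\rho_it}\qquad\text{for every }\rho<1 .
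\]
For $N=2$, the heavy-traffic law of $(1-\rho)W_2$ in \cite[Theorem 3]{CLW} is therefore exact at every load.
\end{example}

\begin{example}
Let $N=2$, and take exponential service times with
\[
(\lambda_H,\lambda_L,\lambda_2)=(9,2,3),\qquad(\mu_H,\mu_L,\mu_2)=(32,16,16).
\]
Let $p_2=0$, and let $S_{11},S_{21},S_{12}$ be exponential with rates $20,24,10$. For $p_1=3/5$, condition \eqref{e:test} holds, and
\[
F_1(s)=\frac3{3+s},\qquad F_2(s)=\frac5{5+s},\qquad
\wt W_2(s)=\frac{15(s+16)}{8(s+3)(s+10)} .
\]
The case $i=2$ of \eqref{e:test} already forces $x_1=1/3$ and $x_2=1/5$, and these determine $r_1$. So for every other $p_1\in[0,1)$, all three waiting-time transforms are D-transcendental.
\end{example}

\begin{example}\label{x:sqrt}
The condition $\max(d_1,d_2)\ge2$ cannot be dropped from Theorem~\ref{t:dich}. Take exponential service times with $(\lambda_1,\mu_1)=(2,8)$ and $(\lambda_2,\mu_2)=(27,48)$. Let $p_1=p_2=0$, and let both switch-over times be exponential with rate $12$. Put
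\[
P_1(s)=\Big(1+\frac s{18}\Big)\Big(1+\frac{5s}9\Big),\qquad
P_2(s)=\Big(1+\frac s3\Big)\Big(1+\frac{5s}6\Big).
\]
Direct substitution gives $P_i(\psi_i(u))=(1+u/12)^2P_j(\beta_i(u))$ for $i=1,2$. Hence $F_i=P_i^{-1/2}$, which is algebraic but not rational.
\end{example}

\section{Conclusions}\label{s:con}

With matched routing and switch-over times, the formulas of \cite{CLW} become explicit and extend to any number of queues. For two queues, under the assumptions of Theorems~\ref{t:dich}--\ref{t:det}, the products are either rational or satisfy no algebraic differential equation. Three questions are left open.
\begin{enumerate}
\item \emph{General phase-type service.} With rational switch-over transforms, Proposition~\ref{p:desc} shows that a D-algebraic system has algebraic $F_i'/F_i$. Our passage from algebraic to rational uses \eqref{e:pick}.
\item \emph{One service rate in each queue.} Proposition~\ref{p:rat} still applies, but we have not listed all the solutions of the kind in Example~\ref{x:sqrt}.
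\item \emph{Three or more queues.} Theorem~\ref{t:ex} supplies solvable systems, but we have no transcendence result for $N\ge3$.
\end{enumerate}

\end{document}
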